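# Dilation Gaps of Lift Zonoids: The Price of Learning in Online Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much regret can be caused by not knowing the request distribution in online linear programming with $m$ resources. We make no non-degeneracy, density or finite-support assumption. Suppose that a policy which knows the distribution can keep its regret below $R\in[1,\sqrt T]$, for all budgets and all horizons up to $T$. We give a policy that knows neither the distribution nor $R$ and has regret
$$\tilde O\big(R^{\frac{2}{m+1}}\,T^{\frac{m-1}{2m+2}}\big),$$
and we prove that this is optimal up to logarithmic factors. Learning is therefore essentially free with one resource. With two resources it can raise the regret from $O(1)$ to $T^{1/6}$, and the exponent tends to $1/2$ as $m$ grows. We also find the sharp dependence on the amount of historical data. The proofs encode the distribution by the support function of its lift zonoid.

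**Keywords:** Online Learning, Online Linear Programming, Minimax Regret, Degeneracy, Lift Zonoid

## 1 Introduction

Online linear programming (OLP) is a basic model of learning to decide under budget constraints. Requests are drawn independently from a distribution $P$ and arrive one at a time. Each offers a reward, asks for some amount of $m$ resources, and must be accepted or refused at once. Regret is measured against the best allocation in hindsight. It has two sources: future requests are random, and their distribution may be unknown. This paper compares the second source with the first.

**Regret with a Known Distribution.** When $P$ is known and finitely supported, the regret is bounded uniformly in the horizon and the budget (Arlotto and Gurvich, 2019; Bumpensanti and Wang, 2020; Vera and Banerjee, 2021). Continuous distributions are harder, especially at budgets where the deterministic relaxation is degenerate. Besbes et al. (2024) found a spectrum of rates between $\log T$ and $\sqrt T$ in the multisecretary problem. Jiang et al. (2025) proved $O(\log^2T)$ regret for finitely many consumption vectors and reward densities bounded below, and Zhang (2026b) showed that this is tight. Chen and Wang (2025) and Zhang (2026a) treat classes with continuous consumption. All of these guarantees use knowledge of $P$.

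**Regret with an Unknown Distribution.** For arbitrary unknown $P$, the available guarantee is $O(\sqrt T)$ (Li, Sun and Ye, 2023; Balseiro et al., 2023). Faster rates are known in two settings.

- Under non-degeneracy or growth conditions, the regret is $o(\sqrt T)$ and often logarithmic (Li and Ye, 2022; Bray, 2025; Gao et al., 2025; see also Xu et al., 2026).
- For finite support, the regret is bounded by a constant that depends on the arrival probabilities (Chen, Li and Ye, 2021; Li, Wang and Zhang, 2024; Li and Zhang, 2026).

In the logarithmic and finite-support results, the learner attains the same order in $T$ as a policy that knows $P$. This leaves a general question open. *If small regret is attainable when $P$ is known, is it attainable when $P$ is unknown? If not, how much is lost?*

**Main Contributions.** We answer both questions, up to logarithmic factors, for every $m$. Theorem 1 gives one policy whose regret is bounded, for every $P$, in terms of the optimal regret with $P$ known. With one resource it loses only logarithmic factors. With $m\ge2$ resources it loses at most a factor $\tilde O(T^{(m-1)/(2m+2)})$, and Theorem 2 shows that this exponent is necessary. To our knowledge, neither the general upper bound nor the polynomial separation was known.

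Our starting point is the construction behind the persistence spheres of Pegoraro (2025). That work represents a weighted point measure by the support function of its lift zonoid (Koshevoy and Mosler, 1998), a sum of ReLUs that is linear in the measure. It then transfers information between measures and convex bodies in both directions. We apply this representation to request distributions and introduce the *dilation gap*, which measures how far the zonoid is from a cone. A small gap implies small regret. Conversely, small regret implies a small gap on average. The price of learning comes from a mismatch between the scales of these two statements.

## 2 Preliminaries

Throughout, $T\ge3$. The constants $C,c>0$ depend only on $m$ and may change from line to line. The symbols $\tilde O,\tilde\Theta$ hide such constants and powers of $\log T$. We write $\langle Q,f\rangle=\int f\,dQ$, and $\mathcal N(y,W)$ is the Gaussian law with mean $y$ and covariance $W$.

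### 2.1 Online Linear Programs

A *request* is a vector $z=(r,a)\in[0,1]\times[0,1]^m$ such that
$$r\le a_j\quad\text{whenever } a_j>0. \tag{1}$$
Condition (1) bounds the reward per unit of resource. It holds, after rescaling rewards, whenever non-zero consumptions are bounded below, as in network revenue management and in Zhang (2026a). The distribution $P$ is an arbitrary Borel probability measure on requests.

For a finite multiset $S$ of requests and a budget $B\ge0$, set
$$\mathrm{OPT}(B,S)=\max\Big\{\sum_{S}X_ir_i \;:\; \sum_S X_ia_i\le B,\ X\in[0,1]^S\Big\}.$$

A *policy* $\pi$ knows $B$ and $T$ and may be randomized. It first receives $s_0\ge0$ independent historical samples from $P$; the standard problem has $s_0=0$. It then sees independent requests $z_1,\dots,z_T\sim P$ and chooses $X_t\in\{0,1\}$ after seeing $z_t$, subject to $\sum_tX_ta_t\le B$.

**Definition 1.** The *regret* of $\pi$ and the *informed regret* of $P$ are
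$$\mathrm{Reg}(\pi;P,B,T)=\mathbb E\Big[\mathrm{OPT}(B,\{z_t\}_{t\le T})-\sum_tX_tr_t\Big],\qquad R_P(T)=\max_{n\le T}\,\sup_{B\ge0}\,\inf_\pi\,\mathrm{Reg}(\pi;P,B,n).$$

The infimum is taken with $P$ fixed. Thus $R_P(T)$ is the best guarantee, uniform in budget and horizon, for policies that know $P$.

### 2.2 Lift Zonoids of Request Distributions

**Definition 2.** For a finite measure $Q$ on requests and a price vector $p\in\Pi:=[0,1]^m$, set
$$Z_Q=\Big\{\int x(z)\,z\,dQ \;:\; 0\le x\le 1\text{ measurable}\Big\},\qquad h_Q(p)=\int \mathrm{ReLU}(r-p\cdot a)\,dQ .$$

The function $h_Q$ is the support function of $Z_Q$ in the direction $(1,-p)$, and it is linear in $Q$. If rewards are positive, then $z=r\,(1,a/r)$, so $Z_Q$ is the lift zonoid of the law of $a/r$ weighted by $r$. We identify a multiset with its counting measure and define, for every $B\in\mathbb R^m$,
$$H(B,S)=\min_{p\in\Pi}\{h_S(p)+p\cdot B\}.$$

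The following standard facts allow us to overdraw the budget at unit cost.

**Proposition 1.**

1. $H(B,S)=\max_{X\in[0,1]^S}\{\sum X_ir_i-\|(\sum X_ia_i-B)_+\|_1\}$. If $B\ge0$, this equals $\mathrm{OPT}(B,S)$.
2. For $A\ge0$, the difference $H(B-A,S)-H(B_+-A,S)$ depends only on $B$.
3. An online procedure that may overdraw $B\ge 0$ can be converted into a policy. The reward decreases by at most the total overdraft plus $m$.

### 2.3 Two Probabilistic Tools

**Fact 1 (uniform Bernstein inequality).** Let $\mathcal F$ be a countable VC-subgraph class of index $d$, with $|f|\le M$. Let $\hat P$ be the empirical measure of $k\le2T$ independent samples from $P$. With probability at least $1-1/T$, every $f\in\mathcal F$ satisfies
$$|\langle\hat P-P,f\rangle|\le\sqrt{L\,\mathrm{Var}_P(f)/k}+L/k,\qquad L=C(d,M)\log T .$$

This is the usual consequence of Bousquet (2002) and Giné and Guillou (2001, Proposition 2.1), applied to the $O(\log T)$ subclasses $\{\mathrm{Var}_P f\le2^i/k\}$.

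**Fact 2 (Zhai, 2018, Theorem 1.1).** Let $\xi_1,\dots,\xi_k$ be i.i.d. centered vectors in $\mathbb R^m$ with covariance $\Sigma$ and $\|\xi_i\|_2\le\beta$. The 2-Wasserstein distance between $\sum_i\xi_i$ and $\mathcal N(0,k\Sigma)$ is at most $5\sqrt m\,\beta(1+\log k)$.

No lower bound on $\Sigma$ is needed in Fact 2.

## 3 Dilation Gaps

A *rule* is a finite convex combination $x$ of functions $z\mapsto\mathbf 1\{w\cdot z>0\}$ with $w\in\mathbb Q^{m+1}$. To *follow* $x$ is to accept each request $z$ independently with probability $x(z)$. For $X\in[0,1]$, put
$$\ell(p,z,X)=\mathrm{ReLU}(r-p\cdot a)-X(r-p\cdot a)\in[0,m].$$

**Definition 3.** Let $Q$ be a probability measure and $x$ a rule. Let $z\sim Q$ and $X\sim\mathrm{Bernoulli}(x(z))$. We set
$$\bar a_{Q,x}=\mathbb E[Xa],\qquad \Sigma_{Q,x}=\mathrm{Cov}(Xa),\qquad D_{Q,x}(p)=\mathbb E\,\ell(p,z,X).$$

The rule determines a point $\zeta=\mathbb E[Xz]$ of $Z_Q$, and $D_{Q,x}$ is the support function of the recentered zonoid $Z_Q-\zeta$.

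**Definition 4.** For continuous $D:\Pi\to[0,\infty)$, $y\in\mathbb R^m$ and $\alpha\in(0,1)$, set
$$\Lambda[D](y)=\min_{p\in\Pi}\{D(p)+p\cdot y\},\qquad \psi_\alpha[D]=\Lambda[(1+\alpha)D]-\Lambda[(1-\alpha)D].$$
We call $\psi_\alpha[D]$ the *dilation gap*.

For $D=D_{Q,x}$, the gap compares the best penalized rewards available with budget $y$ in two dilates of $Z_Q-\zeta$. It would vanish if $Z_Q$ were a cone with apex $\zeta$. We will use freely that $\Lambda[D]$ is monotone in $D$, commutes with adding constants, and satisfies $\Lambda[tD](ty)=t\Lambda[D](y)$ for $t>0$.

Call a function $\phi$ *radially monotone about* $o$ if $\phi(o+t(y-o))\ge\phi(y)$ for all $y$ and all $t\ge1$.

**Proposition 2.** The map $t\mapsto\Lambda[tD](y)$ is concave and nondecreasing. The gap $\psi_\alpha[D]$ takes values in $[0,2\max D]$, is $2\sqrt m$-Lipschitz, and is radially monotone about $0$.

Radial monotonicity saves one dimension when Gaussian averages at different scales are compared. This is the origin of the exponent $m-1$.

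**Proposition 3.** Let $\phi:\mathbb R^m\to[0,\infty)$ be measurable and radially monotone about some point. Let $G\sim\mathcal N(0,I)$. For $0<\eta\le1$,
$$\mathbb E\,\phi(\eta G)\le10\,\eta^{1-m}\,\mathbb E\,\phi(G).$$

### 3.1 The Policy

Let $\lambda=C_0\log T$, where $C_0=C_0(m)\ge100$ is large, and let $\kappa=1/\lambda$. For a block length $n$, write
$$W_{Q,x}=\frac{\Sigma_{Q,x}}{n}+\frac{\lambda^2}{n^2}I .$$

The procedure repeats the following step until no requests remain. Let $\hat P$ be the empirical measure of the $s$ requests seen so far, historical ones included. Let $N$ be the number of remaining requests, and let $Nb$ be the remaining budget, which may have negative entries. Put $n=\lfloor\kappa\min\{s,N\}\rfloor$.

- If $n<\lambda^2$, refuse the next request.
- Otherwise, choose a rule $\hat x$ that minimizes, up to $1/T$,
$$\hat\Psi(x)=\big\langle\mathcal N(b-\bar a_{\hat P,x},\,W_{\hat P,x}),\ \psi_{6\kappa}[D_{\hat P,x}]\big\rangle, \tag{2}$$
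and follow it for the next $n$ requests.

The objective is continuous in the weights of $x$, so we may use rational weights and make the choice measurable. Let $\pi^\star$ be the policy obtained from this procedure by Proposition 1(3).

### 3.2 Regret Theorems

For $R\ge1$, define
$$\mu=\min\Big\{1,\ \max\big\{(R/\sqrt T)^{2/(m+1)},\ s_0/T\big\}\Big\}.$$

**Theorem 1.** Let $m\ge1$ and $0\le s_0\le T$. For every $P$, every $B\ge0$ and every $R\ge\max\{1,R_P(T)\}$,
$$\mathrm{Reg}(\pi^\star;P,B,T)\le C(\log T)^{(m+9)/2}\,R\,\mu^{-(m-1)/2}.$$

**Theorem 2.** Let $m\ge2$, $T\ge C$, $1\le R\le\sqrt T$ and $0\le s_0\le cT$. There are a budget $B$ and two distributions $P_+,P_-$ on the same $m+2$ requests, with $\sup_nR_{P_\pm}(n)\le R$, such that every policy $\pi$ satisfies
$$\max_\pm\ \mathrm{Reg}(\pi;P_\pm,B,T)\ge c\,R\,\mu^{-(m-1)/2}.$$

Together, the two theorems give the price of learning.

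**Corollary 1.** In the range of Theorem 2,
$$\sup_B\,\inf_\pi\,\sup_{P:\,R_P(T)\le R}\mathrm{Reg}(\pi;P,B,T)=\tilde\Theta\Big(R\cdot\min\Big\{\big(\sqrt T/R\big)^{\frac{m-1}{m+1}},\ \big(T/s_0\big)^{\frac{m-1}{2}}\Big\}\Big).$$
For $s_0=0$ this is $\tilde\Theta\big(R^{2/(m+1)}T^{(m-1)/(2m+2)}\big)$. For $m=1$, the policy $\pi^\star$ has regret $O((1+R_P(T))\log^5T)$ for every $P$.

**Remark 1.** Theorem 2 is consistent with the constant-regret results for unknown finite distributions, whose constants depend on the arrival probabilities. Our $P_\pm$ depend on $T$, as is usual in minimax bounds. For $R=1$ and $s_0=0$, their support depends only on $m$. Dependence on the probabilities is therefore unavoidable for a learner, even among distributions whose informed regret never exceeds $1$.

**Remark 2.** Several devices come from earlier work. Telescoping the hindsight value is the compensated coupling of Vera and Banerjee (2021). Geometric update schedules go back to Agrawal et al. (2014). Guarding against fluctuations of order $\sqrt{\log T/N}$ near degeneracy appears in Besbes et al. (2024) and Jiang et al. (2025). Rare request types were used for lower bounds by Arlotto and Gurvich (2019). The new ingredients are the dilation gap, its two-way relation with regret (Lemmas 4 and 6), its use with Proposition 3, and the separation below.

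## 4 Case Studies

**A Network with Unit Rewards.** Let $m\ge2$ and $0<\varphi\le\nu\le1/(4m^2)$. The distribution $P_{\nu,\varphi}$ gives

- probability $\nu$ to the *empty* request $0$;
- probability $\varphi$ to the *through* request $(1,\mathbf 1)$;
- probability $(1-\nu-\varphi)/m$ to each *local* request $(1,\mathbf 1-e_j)$, $j\le m$.

For $m=2$ this is the two-leg airline network with equal fares.

**Proposition 4.** For $P=P_{\nu,\varphi}$ we have $\sup_nR_P(n)\le C(1+\nu^{(m+1)/2}/\varphi)$.

The intuition is that a through request poses a dilemma only if it is unclear whether all resources will be in surplus or all will be short. Total demand fluctuates much less than the demand for a single resource, so an informed policy seldom faces this dilemma. A learner's error in estimating $\nu$, however, is multiplied by the horizon and shifts its forecasts for all resources together. For $m=2$, $\varphi=T^{-1/2}$ and $\nu\asymp T^{-1/3}$, the informed regret is $O(1)$, while the proof of Theorem 2 shows that learning costs $\Omega(T^{1/6})$.

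**General Distributions.** With one resource, every known-distribution guarantee that is uniform in the budget transfers to $\pi^\star$ at a polylogarithmic cost. The learner needs no information about gaps, atoms or densities. With $m$ resources, $R_P(T)=O(T^{1/2-\varepsilon})$ for some $\varepsilon\in(0,1/2]$ implies regret $\tilde O(T^{1/2-2\varepsilon/(m+1)})$. A polynomial improvement over $\sqrt T$ thus always survives learning.

**Historical Data.** For $m\ge2$, fewer than $R^{2/(m+1)}T^{m/(m+1)}$ historical samples do not improve the minimax rate. Beyond that threshold, the price of learning decreases as $(T/s_0)^{(m-1)/2}$.

## 5 Conclusion and Broader Impact

Lift zonoids reduce the comparison between informed and learning policies to a comparison between two Gaussian averages of one function on $\mathbb R^m$. This gives the sharp polynomial price of learning for each number of resources. It also shows that guarantees computed from a known demand model can be far too optimistic when that model must be learned.

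We have not optimized the logarithmic factors or the constants' dependence on $m$. The policy solves (2) only $O(\log^2T)$ times, but we make no claim that (2) can be solved efficiently. Finding a fast policy with the same guarantee remains open.

## References

- S. Agrawal, Z. Wang, Y. Ye (2014). A dynamic near-optimal algorithm for online linear programming. *Operations Research*.
- A. Arlotto, I. Gurvich (2019). Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*.
- S. Balseiro, H. Lu, V. Mirrokni (2023). The best of many worlds: dual mirror descent for online allocation problems. *Operations Research*.
- O. Besbes, Y. Kanoria, A. Kumar (2024). Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances. *Operations Research*.
- O. Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Mathématique*.
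- R. Bray (2025). Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*.
- P. Bumpensanti, H. Wang (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*.
- G. Chen, X. Li, Y. Ye (2021). An improved analysis of LP-based control for revenue management. arXiv:2101.11092.
- Y. Chen, W. Wang (2025). Beyond non-degeneracy: revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716.
- W. Gao et al. (2025). Beyond $O(\sqrt T)$ regret: decoupling learning and decision-making in online linear programming. Preprint.
- E. Giné, A. Guillou (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.*
- J. Jiang, W. Ma, J. Zhang (2025). Degeneracy is OK: logarithmic regret for network revenue management with indiscrete distributions. *Operations Research*.
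- G. Koshevoy, K. Mosler (1998). Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli*.
- G. Li, Z. Wang, J. Zhang (2024). Infrequent resolving algorithm for online linear programming. Preprint.
- M. Li, J. Zhang (2026). A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.
- X. Li, C. Sun, Y. Ye (2023). Simple and fast algorithm for binary integer and online linear programming. *Mathematical Programming*.
- X. Li, Y. Ye (2022). Online linear programming: dual convergence, new algorithms, and regret bounds. *Operations Research*.
- M. Pegoraro (2025). Persistence spheres: bi-continuous representations of persistence diagrams. arXiv:2509.16999.
- A. Vera, S. Banerjee (2021). The Bayesian prophet: a low-regret framework for online decision making. *Management Science*.
- H. Xu, O. Shen, P. Glynn, Y. Ye, P. Jaillet (2026). A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.
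- A. Zhai (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*.
- J. Zhang (2026a). Online resource allocation with continuous random consumption: regret under degeneracy. arXiv:2607.02196.
- J. Zhang (2026b). Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.

## Appendix A. Proofs of the Results

### A.1 Propositions 1–3

**Proof of Proposition 1.** Write $h_S(p)=\max_X\sum X_i(r_i-p\cdot a_i)$ and exchange the minimum and maximum. This gives the formula in part 1. If $B\ge0$ and $X$ overdraws resource $j$, lower the $X_i$ of requests using $j$ until that overdraft vanishes. By (1), the reward lost is at most the penalty saved. Hence $H=\mathrm{OPT}$.

Part 2 follows from the same formula, because a negative entry $B_j$ adds the constant $|B_j|$ to the penalty.

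For part 3, simulate the procedure. Accept a request only if the procedure accepts it and, afterwards, none of the resources it uses is overdrawn in the simulation. The requests dropped because of resource $j$ use at most the final overdraft of $j$, plus one, units of $j$. By (1), this also bounds their reward. ∎

**Proof of Proposition 2.** The function $f(t)=\Lambda[tD](y)$ is a minimum of affine functions with slopes in $[0,\max D]$. Each $\Lambda[tD]$ is $\sqrt m$-Lipschitz in $y$. This proves everything except radial monotonicity. For that, note that
$$\psi_\alpha[D](ty)=t\Big[f\big(\tfrac{1+\alpha}{t}\big)-f\big(\tfrac{1-\alpha}{t}\big)\Big]$$
is $2\alpha$ times the slope of a chord of $f$. Both ends of the chord move left as $t$ grows, so by concavity its slope does not decrease. ∎

**Proof of Proposition 3.** Let $g_\eta$ be the density of $\eta G$. If $\eta\ge1/2$, then $g_\eta\le\eta^{-m}g_1\le2\eta^{1-m}g_1$ and we are done.

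Let $\eta<1/2$, let $o$ be the center of monotonicity, and put $\omega(y)=(y-o)/\|y-o\|$. Take an independent $U$ uniform on $[0,1]$ and set $Y=\eta G+U\omega(\eta G)$. Then $\phi(Y)\ge\phi(\eta G)$ almost surely.

For fixed $u\ge0$, the map $y\mapsto y+u\omega(y)$ is injective, preserves $\omega$, and has Jacobian at least $1$. So the density of $Y$ at $y$ is at most $\int_0^1g_\eta(y-u\omega(y))\,du$. For a unit vector $\omega$ and $u\in[0,1]$,
$$\frac{\|y-u\omega\|^2}{2\eta^2}\ge\frac{\|y-u\omega\|^2}{4\eta^2}+\|y-u\omega\|^2\ge\frac{(y\cdot\omega-u)^2}{4\eta^2}+\frac{\|y\|^2}{2}-1 .$$
Integrating in $u$ bounds the density by $2e\sqrt\pi\,\eta^{1-m}g_1(y)$, and $2e\sqrt\pi<10$. ∎

### A.2 Three Auxiliary Lemmas

Suppose each request $z_i$ carries a *mark* $X_i\in[0,1]$, and write $L_S(p)=\sum_S\ell(p,z_i,X_i)$. The loss from committing to the marks on $S$, when $S'$ is still to come, is
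$$\Delta=H(B,S\cup S')-\sum_SX_ir_i-H\Big(B-\sum_SX_ia_i,\ S'\Big). \tag{3}$$
It depends on the marks only through the point $\sum_SX_iz_i$ of $Z_S$.

**Lemma 1.** For any marks on $S'$, and with $Y=B-\sum_{S\cup S'}X_ia_i$,
$$\Delta=\Lambda[L_S+L_{S'}](Y)-\Lambda[L_{S'}](Y).$$
In particular, $0\le\Delta\le m|S|$.

*Proof.* Since $h_S(p)=L_S(p)+\sum_SX_i(r_i-p\cdot a_i)$, we have
$$H(B,S)=\sum_SX_ir_i+\Lambda[L_S]\Big(B-\sum_SX_ia_i\Big).$$
Apply this to both values of $H$ in (3). The bounds follow from $0\le L_S\le m|S|$. ∎

**Lemma 2.** Let $S$ consist of $k\le2T$ independent samples from $P$, with empirical measure $\hat P$. With probability at least $1-1/T$, for all rules $x$, all $p\in\Pi$ and all unit vectors $v$,
$$|D_{\hat P,x}(p)-D_{P,x}(p)|\le\kappa D_{P,x}(p)+\lambda^2/k, \tag{4}$$
$$|v^\top(\Sigma_{\hat P,x}-\Sigma_{P,x})v|\le\kappa\,v^\top\Sigma_{P,x}v+\lambda^2/k, \tag{5}$$
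$$|v\cdot(\bar a_{\hat P,x}-\bar a_{P,x})|\le\sqrt{\lambda\,v^\top\Sigma_{P,x}v/k}+\lambda/k . \tag{6}$$
If $x$ is fixed and $S$ is marked by following $x$, then, with probability at least $1-1/T$, for all $p\in\Pi$,
$$|L_S(p)-kD_{P,x}(p)|\le\kappa kD_{P,x}(p)+\lambda^2. \tag{7}$$

*Proof.* First let $x$ be a single halfspace indicator. Consider the functions of $z$
$$\ell(p,z,x(z)),\qquad q_{v,u,x}(z)=x(z)(v\cdot a-u)^2+(1-x(z))u^2,\qquad x(z)\,v\cdot a,$$
where $|u|\le\sqrt m$. They form a bounded semialgebraic family, so they have VC-subgraph index at most $C$. They are continuous in $p,v,u$, so Fact 1 applies.

The third family gives (6). For a nonnegative member $f$ we have $\mathrm{Var}_Pf\le C\langle P,f\rangle$. Hence, if $C_0$ is large,
$$|\langle\hat P-P,f\rangle|\le\sqrt{\lambda\langle P,f\rangle/k}+\lambda/k\le\kappa\langle P,f\rangle+\lambda^2/k .$$
The outer inequality is preserved by convex combinations. This proves (4) for all rules. It also proves (5), because $v^\top\Sigma_{Q,x}v=\min_{|u|\le\sqrt m}\langle Q,q_{v,u,x}\rangle$. The same formula shows that $(v^\top\Sigma_{P,x}v)^{1/2}$ is concave in $x$, so (6) extends to all rules.

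For (7), apply the same argument to the functions $(z,X)\mapsto\ell(p,z,X)$ of the i.i.d. marked requests. ∎

**Lemma 3.** Suppose $0\prec2U\preceq V\preceq\beta U$ and $(v\cdot(y-y'))^2\le\beta\,v^\top Uv$ for all $v$. Then $\mathcal N(y,U)\le\beta^{m/2}e^{\beta/2}\,\mathcal N(y',V)$ as measures.

*Proof.* Write $\|w\|_A^2=w^\top Aw$. The hypotheses give $\det V\le\beta^m\det U$ and $\|y-y'\|^2_{U^{-1}}\le\beta$. Therefore
$$\|w-y'\|^2_{V^{-1}}\le\tfrac12\|w-y'\|^2_{U^{-1}}\le\|w-y\|^2_{U^{-1}}+\beta .$$
Now compare the two densities. ∎

### A.3 Proof of Theorem 1

Fix $P$ and $R\ge\max\{1,R_P(T)\}$. When the rule is clear, we write $D,\bar a,\Sigma,W$ for its quantities under $P$, and add hats for those under $\hat P$. We first show that small informed regret forces a small average gap.

**Lemma 4.** Let $b\in\mathbb R^m$ and $\lambda^2\le n\le T$. There are a rule $x$, a number $\theta\in[4,16]$, and a vector $\delta$ with $(v\cdot\delta)^2\le C\,v^\top Wv$ for all $v$, such that
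$$\big\langle\mathcal N(b-\bar a-\delta,\ \theta W),\ \psi_{8\kappa}[D]\big\rangle\le C(R+\lambda^2)/n .$$

*Proof.* Put $n'=\lfloor n/8\rfloor$ and $k=\lceil9\kappa n'\rceil$. Then $n'\ge n/16\ge\lambda$ and $k\le10\kappa n'\le n'/2$.

Take a policy with regret at most $2R$ for horizon $n'$ and budget $(n'b)_+$. Let $S$ be its first $k$ requests, marked by its decisions, and let $S'$ be the other $n'-k$. On $S'$ the policy earns at most the hindsight optimum for its remaining budget. By parts 1 and 2 of Proposition 1, the loss (3) with $B=n'b$ therefore satisfies $\mathbb E\Delta\le2R$.

Inequalities (4)–(6) hold for $S$ with probability at least $1/2$, and $\Delta\ge0$. We can thus fix a realization of $S$ and its marks for which (4)–(6) hold and $\mathbb E_{S'}\Delta\le4R$.

Each vertex of the zonotope $Z_S$ is exposed by an open set of directions. It therefore equals $\sum_S\mathbf 1\{w\cdot z_i>0\}z_i$ for some rational $w$. Consequently $\sum_SX_iz_i=\sum_Sx(z_i)z_i$ for some rule $x$. Replace the marks on $S$ by $x(z_i)$, which does not change $\Delta$, and mark $S'$ by following $x$.

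When (7) holds for $S'$, we have
$$L_S+L_{S'}\ge(1-\kappa)n'D-2\lambda^2,\qquad L_{S'}\le(1+\kappa)(1-9\kappa)n'D+\lambda^2\le(1-8\kappa)n'D+\lambda^2 .$$
Let $f(t)=\Lambda[tD](Y/n')$. Lemma 1 and the concavity of $f$ give
$$\frac{\Delta+3\lambda^2}{n'}\ge f(1-\kappa)-f(1-8\kappa)\ge\frac7{16}\,\psi_{8\kappa}[D](Y/n').$$
The gap is at most $2m$, and (7) fails with probability at most $1/T$. Hence
$$\mathbb E\,\psi_{8\kappa}[D](Y/n')\le C(R+\lambda^2)/n .$$

It remains to replace $Y/n'$ by a Gaussian. Write
$$\frac Y{n'}=b-\bar a-\delta-\frac1{n'}\sum_{S'}(X_ia_i-\bar a),\qquad \delta=\frac1{n'}\sum_S(x(z_i)a_i-\bar a).$$
By (6) and $\lambda k\le10n'$, every unit vector $v$ satisfies $|v\cdot\delta|\le\sqrt{10\,v^\top\Sigma v/n'}+\lambda/n'$. This gives the required bound on $\delta$.

The covariance of $Y/n'$ is $\theta\Sigma/n$, where $\theta=n(n'-k)/n'^2\in[4,16]$. By Fact 2, $Y/n'$ is within Wasserstein distance $C\lambda/n$ of the Gaussian with the same mean and covariance. Adding $\theta\lambda^2I/n^2$ to the covariance moves this Gaussian by at most $C\lambda/n$. The Lipschitz bound of Proposition 2 completes the proof. ∎

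Next we show that the learned rule has the same property.

**Lemma 5.** Consider a step with $n\ge\lambda^2$ at which (4)–(6) hold for the $s$ observed requests. Then the chosen rule $\hat x$ satisfies
$$\big\langle\mathcal N(b-\bar a,\ W/4),\ \psi_{4\kappa}[D]\big\rangle\le C(R+\lambda^2)/n .$$

*Proof.* Since $s\ge\lambda n$, inequalities (5) and (6) give, for every rule and every $v$,
$$W/2\preceq\hat W\preceq2W,\qquad \big(v\cdot(\hat{\bar a}-\bar a)\big)^2\le2\,v^\top Wv. \tag{8}$$
The products $(1+6\kappa)(1\pm\kappa)$ lie in $[1+4\kappa,1+8\kappa]$, and the products $(1-6\kappa)(1\pm\kappa)$ lie in $[1-8\kappa,1-4\kappa]$. So (4) gives, for every rule,
$$\psi_{4\kappa}[D]-2\lambda^2/s\ \le\ \psi_{6\kappa}[\hat D]\ \le\ \psi_{8\kappa}[D]+2\lambda^2/s. \tag{9}$$

Let $x$ be the rule that Lemma 4 provides for the current $b$ and $n$. Both (8) and (9) apply to it, since they are uniform over rules. The upper bound in (9), and Lemma 3 with $(U,V)=(\hat W,\theta W)$, give $\hat\Psi(x)\le C(R+\lambda^2)/n$. The same bound then holds for $\hat\Psi(\hat x)$.

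For $\hat x$, use Lemma 3 with $(U,V)=(W/4,\hat W)$ and the lower bound in (9). They bound the quantity in the statement by $C(\hat\Psi(\hat x)+2\lambda^2/s)$. ∎

Finally, a small gap implies a small loss.

**Lemma 6.** Suppose $N\le T$ requests remain, the remaining budget is $Nb$, and a fixed rule is followed for the next $n\le\kappa N$ requests. The loss (3) of this block satisfies
$$\mathbb E\Delta\le\lambda n\,\big\langle\mathcal N(b-\bar a,\ \tfrac nNW),\ \psi_{4\kappa}[D]\big\rangle+C\lambda^2 .$$

*Proof.* Let $S$ be the block and $S'$ the later requests. Mark both by following the rule; the marks on $S'$ are only auxiliary. Put $y=Y/N$, and let $p$ attain the minimum in $\Lambda[L_{S'}](Y)$. By Lemma 1, $\Delta\le L_S(p)$.

When (7) holds for both $S$ and $S'$,
$$L_S\le2nD+\lambda^2,\qquad (1-2\kappa)ND-\lambda^2\le L_{S'}\le(1+4\kappa)ND+\lambda^2 .$$
The optimality of $p$ then gives
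$$(1-2\kappa)D(p)+p\cdot y\le\Lambda[(1+4\kappa)D](y)+2\lambda^2/N .$$
By definition, $(1-4\kappa)D(p)+p\cdot y\ge\Lambda[(1-4\kappa)D](y)$. Subtracting gives $2\kappa D(p)\le\psi_{4\kappa}[D](y)+2\lambda^2/N$. Since $\lambda n\le N$, it follows that
$$\Delta\le\lambda n\,\psi_{4\kappa}[D](y)+3\lambda^2 .$$
Failure of (7) contributes at most $2mn/T$ to $\mathbb E\Delta$.

By Fact 2, $y$ is within Wasserstein distance $C\lambda/N$ of $\mathcal N(b-\bar a,\Sigma/N)$. That Gaussian is within $C\lambda/\sqrt{nN}$ of $\mathcal N(b-\bar a,\frac nNW)$. The gap is Lipschitz, so these replacements cost at most $C\lambda^2$ after multiplication by $\lambda n$. ∎

**Conclusion of the proof.** The losses (3) of successive steps telescope. At the end, the value of $H$ on the empty multiset is minus the total overdraft. By Proposition 1,
$$\mathrm{Reg}(\pi^\star;P,B,T)\le m+\sum_{\text{steps}}\mathbb E\Delta .$$

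The schedule of steps is deterministic. There are at most $C\lambda^3$ refusal steps, each with $\Delta\le m$. Every other step either multiplies $s$ by at least $1+\kappa/2$ or multiplies $N$ by at most $1-\kappa/2$. So there are at most $C\lambda^2$ blocks.

Fix a block. Failure of (4)–(6) contributes at most $mn/T\le m$ to its expected loss. Otherwise, condition on the past and define, for the chosen rule,
$$\phi(g)=\psi_{4\kappa}[D]\big(b-\bar a+\tfrac12W^{1/2}g\big),\qquad \eta=2\sqrt{n/N},\qquad \eta_0=\sqrt{2\kappa\mu}.$$
Both $\eta$ and $\eta_0$ are at most $1$. Since $W$ is invertible, $\phi$ is radially monotone about some point. Since $n\ge\lambda^2$, we have $\|W\|\le C/n$, so $\phi$ is $C/\sqrt n$-Lipschitz. Lemmas 5 and 6 state that
$$\mathbb E\phi(G)\le C(R+\lambda^2)/n,\qquad \mathbb E\Delta\le\lambda n\,\mathbb E\phi(\eta G)+C\lambda^2 .$$

*Case $\eta\ge\eta_0$.* Proposition 3 gives
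$$\mathbb E\Delta\le C\lambda\,\eta_0^{1-m}(R+\lambda^2)\le C\lambda^{(m+5)/2}R\,\mu^{-(m-1)/2}. \tag{10}$$

*Case $\eta<\eta_0$.* Here $\mathbb E\phi(\eta G)\le\mathbb E\phi(\eta_0G)+C\eta_0/\sqrt n$. The first term is handled as before. Since $\sqrt n\le\eta_0\sqrt T$, the second adds at most $C\lambda\eta_0\sqrt n\le C\mu\sqrt T$ to $\mathbb E\Delta$.

Because $n\ge\kappa\min\{s,N\}/2$, the inequality $\eta<\eta_0$ forces $\min\{s,N\}<\mu N$. Thus $s_0\le s<\mu T$. By the definition of $\mu$, this implies $\mu\le(R/\sqrt T)^{2/(m+1)}$, that is, $\mu\sqrt T\le R\mu^{-(m-1)/2}$. So (10) holds in this case too.

Summing (10) over the $C\lambda^2$ blocks proves Theorem 1. ∎

### A.4 Proof of Proposition 4

**The hindsight value.** Among $N$ requests, let $n_0$, $n_*$ and $n_j$ count the empty, through and type-$j$ local requests. Put $\bar n=N-n_0$. For $J\subseteq[m]$ with $|J|\ge2$, put $F_J(B)=\sum_{j\in J}B_j/(|J|-1)$. All sets $J$ below have at least two elements.

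An allocation of total value $V$ respects resource $j$ exactly when it includes at least $V-B_j$ units of local type $j$. Hence $V\ge0$ is attainable if and only if $V-B_j\le n_j$ for all $j$ and $\sum_j(V-B_j)_+\le V\le\bar n$. Therefore
$$\mathrm{OPT}(B,S)=\min\Big\{\bar n,\ \min_j(B_j+n_j),\ \min_JF_J(B)\Big\}. \tag{11}$$

**The policy.** Rounding the initial budget down costs at most $m$, so assume it is integral. Let $B$ now be the current budget, $z$ the current request, and $S$ the $N$ later requests. Refuse $z$ if it does not fit. Otherwise:

- accept a local request of type $j$ if and only if $F_J(B)>\min\{N,B_j\}+2$ for all $J\not\ni j$;
- accept a through request if and only if $F_J(B)>N+2$ for all $J\ne[m]$, and $F_{[m]}(B)\ge(1-\nu)N$.

Let $X$ be the decision and $B'=B-Xa$. The regret is the sum of the expectations of
$$\Delta=\mathrm{OPT}(B,S\cup\{z\})-Xr-\mathrm{OPT}(B',S).$$
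Empty requests have $\Delta=0$. So do requests that do not fit, because they use an exhausted resource.

Call a term of (11) *active* if it attains the minimum for $(B',S)$. Comparing the two minima term by term shows that $\Delta\le1$, and that $\Delta>0$ requires the following.

| Decision | Required active term |
|---|---|
| accept local $j$ | $F_J$ for some $J\not\ni j$ |
| refuse local $j$ | $\bar n$ or $B_j+n_j$ |
| accept through | $F_J$ for some $J$ |
| refuse through | $\bar n$ |

We also have $F_J(B)\le F_J(B')+2$ for all $J$.

Let $\mathcal G$ be the event that $\sum_{j\ge1}n_j\ge N/2$ and $n_j>m(n_0+2)$ for all $j\ge1$. Each local type has probability at least $7/(8m)$, while $m\nu\le1/(4m)$. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le Ce^{-cN}$.

Suppose that $\mathcal G$ holds, $z$ is refused, and $\bar n$ is active. Then $B_i\ge\bar n-n_i$ for all $i$. For any $J\ne[m]$ and $j\notin J$, it follows that
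$$F_J(B)\ge\bar n+n_j/m>N+2. \tag{12}$$

**Local requests have no loss on $\mathcal G$.** Suppose a request of type $j$ fits but is refused. Then $F_J(B)\le\min\{N,B_j\}+2$ for some $J\not\ni j$. The term $\bar n$ is inactive by (12), and $B_j+n_j$ is inactive because $n_j>2$.

Suppose instead that it is accepted and $F_J$ is active for some $J\not\ni j$. Then $F_J(B')\le\bar n\le N$. Also $F_J(B')\le F_{J\cup\{j\}}(B')$, which is equivalent to $F_J(B')\le B'_j=B_j$. Together these contradict the acceptance condition.

**Through requests.** Suppose $\mathcal G$ holds and $\Delta>0$. Put $d=|n_0-\nu N|$.

If the request is accepted, then $F_J(B')>N\ge\bar n$ for $J\ne[m]$, so $F_{[m]}$ is active. The numbers $B'_j+n_j-F_{[m]}(B')$ are then nonnegative, and their sum is
$$\bar n-n_*-F_{[m]}(B')\le d+2-n_* .$$

If it is refused, then $\bar n$ is active. By (12), the reason for refusal must be $F_{[m]}(B)<(1-\nu)N$. The numbers $B_j+n_j-\bar n$ are nonnegative, and their sum is
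$$(m-1)(F_{[m]}(B)-\bar n)-n_*\le(m-1)d-n_* .$$

In both cases, with $U=m(d+1)$,
$$n_*\le U\qquad\text{and}\qquad|(B_j+n_j)-(B_1+n_1)|\le U\ \text{ for all }j. \tag{13}$$

Let $q_N$ be the supremum over $B$ of the probability that both $\mathcal G$ and (13) hold. Since $S$ is independent of $B$ and $z$, the regret is at most $C+\varphi\sum_{N\ge0}q_N$. The terms with $N<1/\nu$ contribute at most $2$, because $\varphi\le\nu$.

Let $N\ge1/\nu$. Given $(n_0,n_*)$, the vector $(n_1,\dots,n_m)$ is uniform multinomial, and $\mathcal G$ requires at least $N/2$ trials. By Stirling's formula, each of its values then has probability at most $CN^{-(m-1)/2}$. At most $(2U+1)^{m-1}$ values satisfy (13). The binomial moment bounds $\mathbb EU^i\le C_i(\nu N)^{i/2}$ and the Cauchy–Schwarz inequality give
$$q_N\le CN^{-(m-1)/2}\,\mathbb E\big[U^{m-1}\mathbf 1\{n_*\le U\}\big]\le C\nu^{(m-1)/2}\Pr(n_*\le U)^{1/2}.$$

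Put $N_*=\nu/\varphi^2\ge1$, and note that $N\varphi\ge N/N_*$. Chernoff's and Markov's inequalities give
$$\Pr(n_*\le U)\le\Pr\big(n_*\le \tfrac{N\varphi}2\big)+\Pr\big(U\ge \tfrac{N\varphi}2\big)\le e^{-N\varphi/8}+C\frac{(\nu N)^4}{(N\varphi)^8}\le C\Big(\frac{N_*}N\Big)^4 .$$
Hence
$$\varphi\sum_{N\ge1/\nu}q_N\le C\varphi\,\nu^{(m-1)/2}\sum_{N\ge1}\min\{1,(N_*/N)^2\}\le C\,\nu^{(m+1)/2}/\varphi .\qquad∎$$

### A.5 Proof of Theorem 2

We use Le Cam's two-point method. Put $K=4m^2+1$ and $A=1024K^2$. We may assume $\mu\le1/(6Am^2)$. Indeed, $s_0/T$ satisfies this bound if $c$ is small. The bound for $R$ can be arranged by lowering $R$ to a small constant times $\sqrt T$ if necessary, which changes the conclusion only by a constant factor.

**The instances.** Set
$$\varphi=T^{-1/2},\qquad \nu=A\mu,\qquad \nu_\pm=\nu\pm K\varphi,\qquad V=(1-\nu)T,\qquad B=(1-1/m)V\,\mathbf 1 .$$
Since $\mu\ge T^{-1/(m+1)}\ge\varphi$, we have $\varphi\le\nu/2\le\nu_\pm\le3\nu/2\le1/(4m^2)$. Let $Q_\pm=P_{\nu_\pm,\varphi}$. As $\sqrt T\mu^{(m+1)/2}\ge R\ge1$, Proposition 4 gives a constant $C_1\ge1$ with
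$$\sup_nR_{Q_\pm}(n)\le C_1\sqrt T\,\mu^{(m+1)/2}. \tag{14}$$

**The two instances call for opposite decisions.** For this budget, $\min_JF_J(B)=V$. Under $Q_\pm$, the counts over the whole horizon satisfy
$$\mathbb E\,\bar n=V\mp K\sqrt T,\qquad \mathbb E(B_j+n_j)=V-(1\pm K)\sqrt T/m .$$
Let $\mathcal E_\pm$ be the event that $\bar n,n_1,\dots,n_m$ are all within $2m\sqrt T$ of their means under $Q_\pm$. By Chebyshev's inequality, it has probability at least $7/8$ under $Q_\pm$.

On $\mathcal E_+$, formula (11) gives $\mathrm{OPT}=\bar n$. The realized regret is then at least the number of refused through requests.

On $\mathcal E_-$, it gives $\mathrm{OPT}=V$. Summing the $m$ budget constraints shows that $(m-1)$ times the reward, plus the number of accepted through requests, is at most $(m-1)V$. The realized regret is then at least that number divided by $m-1$.

**The instances cannot be distinguished early.** Let $n=\lfloor\mu T\rfloor$. The first $n$ decisions depend on at most $s_0+n\le2\mu T$ samples. Moreover,
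$$\mathrm{KL}(Q_+\|Q_-)\le\chi^2(Q_+\|Q_-)=4K^2\varphi^2\Big(\frac1{\nu_-}+\frac1{1-\varphi-\nu_-}\Big)\le\frac{16K^2}{\nu T}.$$
The two laws of the history up to time $n$ therefore have KL divergence at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

For large $T$ we have $n\varphi\ge\mu\sqrt T/2\ge T^{1/6}/2\ge32$. By Chebyshev's inequality, at least $n\varphi/2$ through requests arrive by time $n$, with probability at least $7/8$. Let $\mathcal R$ be the event that at least $n\varphi/4$ through requests are refused by time $n$. Let $\mathcal A$ be the event that at least $n\varphi/4$ are accepted by then. We obtain
$$\Pr\nolimits_+(\mathcal R)+\Pr\nolimits_-(\mathcal A)\ge\Pr\nolimits_+(\mathcal R\cup\mathcal A)-\tfrac18\ge\tfrac34 ,$$
and hence $\Pr_+(\mathcal R\cap\mathcal E_+)+\Pr_-(\mathcal A\cap\mathcal E_-)\ge1/2$. Realized regret is nonnegative, so
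$$\max_\pm\ \mathrm{Reg}(\pi;Q_\pm,B,T)\ge\frac{n\varphi}{16(m-1)}\ge c\,\mu\sqrt T. \tag{15}$$

**Rescaling.** Obtain $P_\pm$ from $Q_\pm$ by multiplying all rewards by $\rho=R/(C_1\sqrt T\mu^{(m+1)/2})\le1$. This preserves (1) and multiplies every regret by $\rho$. By (14), $\sup_nR_{P_\pm}(n)\le R$. By (15), every policy has regret at least $cR\mu^{-(m-1)/2}$ under $P_+$ or $P_-$. ∎

Corollary 1 follows from Theorems 1 and 2 by substituting the definition of $\mu$.
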